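\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}

\title{A Short Proof of the Hybrid Minimum Principle for Left Invariant
Systems with One Transversal Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the Hybrid Minimum Principle (HMP)
of Taringoo and Caines for left invariant systems on Lie groups. The
setting is a Mayer problem with a free terminal state and one transversal
autonomous switching, without a state jump, on a hypersurface. The
comparison trajectories are explicit products in the group, and the
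multiplier which makes the Hamiltonian continuous removes the switching
time from the first variation. No variational equation, derivative of the
switching time or earlier minimum principle is used. The adjoint process
vanishes nowhere if the terminal cost has a nonzero differential at the
optimal final state, and an example shows that this condition cannot be
omitted. With Brouwer's theorem, the same construction gives a possibly
abnormal HMP for switching manifolds of higher codimension.
\end{abstract}

\begin{IEEEkeywords}
Hybrid Minimum Principle, Lie groups, needle variations.
\end{IEEEkeywords}

\section{Introduction}
Invariant systems on Lie groups are a classical subject of geometric
control theory, and the Minimum Principle takes a particularly simple form
for them, see e.g. \cite{Bro,Jurd,Agra}. For hybrid systems, necessary
conditions known as the Hybrid Minimum Principle (HMP) have been obtained
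in \cite{Suss,GP,Shaikh,DK,TC2,PC}, among other papers. Taringoo and
Caines \cite[Theorem 3]{TC} joined the two subjects in an HMP for left
invariant systems with one autonomous switching. More recently, \cite{CO}
has studied the Lie--Poisson reduction of the HMP, taking the principle
itself as given.

Two methods of proof are in common use. In \cite{Shaikh,TC2,PC,TC} a needle
variation is transported by the linearized dynamics and is carried across
the switching manifold by differentiating the perturbed switching time.
The continuity of the Hamiltonian is then derived in a further step. In
particular, \cite{TC} relies on \cite{TC2} both for that differentiability
and for that continuity. In \cite{DK} the hybrid problem is instead
transformed into a classical one. This reduction is short, but it rests on
the Pontryagin principle with endpoint constraints. Moreover, when the
switchings are forced by the position of the state, the reduction has to be
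adapted, and \cite{BBB} proves a further version of the Pontryagin
principle for that purpose.

In this paper we prove the theorem of \cite{TC} directly, in its setting of
a free terminal state and one transversal switching, without a state jump,
on a hypersurface. A needle variation multiplies the rest of an arc on the
left by one group element. We freeze the control on a short window around
the optimal switching time and let the system switch at an arbitrary
instant $\tau$ of the window. The switching state and the final state are
then explicit products, given by the same formulas for early and for late
switching. The continuity of the Hamiltonian is imposed as the definition
of the multiplier, and it makes $\tau$ cancel from the first variation.
Hence we only need some admissible $\tau$ to exist, which follows from the
intermediate value theorem. We also make explicit a condition on the
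terminal cost which the nontriviality assertion of \cite{TC} requires.

Several ingredients are borrowed. Needle variations are used as in
\cite{Pont}, and the coadjoint form of the adjoint process is classical
\cite{Jurd}. The transport of variations by group translations and the
continuation of the control by its value at the switching time appear in
\cite{TC}, and the formula for the multiplier is the usual one, see
\cite{TC,PC}. Choosing a multiplier so as to cancel the variation of an
interior time is a standard formal device \cite[Ch.~3]{BH}. The
contribution here is the window construction of Lemma~\ref{lwin}, which
turns that device into a complete proof for measurable controls. Its
brevity depends on left invariance, and it does not replace the proofs
cited above for general nonlinear systems.

\section{Hybrid Systems}
We use the framework of \cite[Sections II and V]{TC}, with two discrete
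states $q_0,q_1$ and a fixed time interval $[t_0,t_f]$.

\begin{definition}\label{dsys}
A \textit{hybrid system} consists of a smooth finite dimensional manifold
$G$, a closed set $U\subset\R^m$, continuous controlled vector fields
$f_{q_0},f_{q_1}:G\times U\to TG$ which are smooth in the state, and a
smooth embedded \textit{switching manifold} $\cS\subset G$ without
boundary. Except in Section~\ref{scodim}, $\cS$ has codimension one. A
\textit{control} is a bounded measurable function $u:[t_0,t_f]\to U$.
\end{definition}

Arrival at $\cS$ causes the transition $q_0\to q_1$. We call $\cS$
\textit{reversible} if it also causes the transition $q_1\to q_0$. Both
possibilities are allowed. Of the hypotheses in \cite{TC} we retain two,
under their original names.

\smallskip\noindent
\textbf{\textit{A1}}: The initial hybrid state is $(q_0,g_0)$ with
$g_0\notin\cS$.

\smallskip\noindent
\textbf{\textit{A3}}: The terminal cost $h:G\to\R$ is of class $C^1$.
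\smallskip

\begin{definition}\label{dadm}
A control $u$, an absolutely continuous curve $g:[t_0,t_f]\to G$ with
$g(t_0)=g_0$ and a time $\tau\in(t_0,t_f)$ form an \textit{admissible
triple} if:
\begin{itemize}
\item[(i)] $\dot g=f_{q_0}(g,u)$ a.e. on $[t_0,\tau)$ and
$\dot g=f_{q_1}(g,u)$ a.e. on $[\tau,t_f]$;
\item[(ii)] $g(\tau)\in\cS$, and $g(t)\notin\overline{\cS}$ for $t<\tau$
and, if $\cS$ is reversible, for $t>\tau$;
\item[(iii)] (\textit{transversality}) $g$ has a left derivative
$f_{q_0}(g(\tau),u^-)$ and a right derivative $f_{q_1}(g(\tau),u^+)$ at
$\tau$, with $u^\pm\in U$, and neither is tangent to $\cS$.
\end{itemize}
We write $u(\tau^-):=u^-$ and $u(\tau):=u^+$. The \textit{Mayer Hybrid
Optimal Control Problem} (MHOCP) is to minimize $h(g(t_f))$ over all
admissible triples.
\end{definition}

If a switching manifold with boundary is given, $\cS$ is its interior. The
closure in (ii) then expresses the usual convention that a trajectory is
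not continued through the boundary, see \cite[Theorem 2.1]{PC}.

The derivatives in (iii) exist if $u$ has one sided limits at $\tau$, or
merely one sided Lebesgue values. Our results also hold if either property
is made part of admissibility. Indeed, each comparison triple below either
agrees with the optimal one near the switching time or has a constant
control on each side of its own switching time.

\section{Control Systems on Lie Groups}
From now on $G$ is a Lie group with identity $e$ and Lie algebra
$\cL=T_eG$, and $\mathbf{I}$ is an inner product on $\cL$.

\subsection{Lie Groups and Lie Algebras}
We write $gX$ for $TL_gX$, where $L_g$ is left translation. A vector
$N\in T_gG$ is \textit{normal} to $\cS$ at $g$ if
$\mathbf{I}(g^{-1}N,g^{-1}Y)=0$ for all $Y\in T_g\cS$. Let $\log$ be the
inverse of $\exp$ near $e$. The differential of the group multiplication at
$(e,e)$ is addition, so as $a,b\to e$
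\begin{equation}\label{add}
\log(ab)=\log a+\log b+o(|\log a|+|\log b|).
\end{equation}
Also $\log a^{-1}=-\log a$ and $\log(gag^{-1})=\Ad_g\log a$ for $a$ near
$e$. To obtain the signs of \cite[Theorem 3]{TC} we put
\begin{equation}\label{ad}
\ad_XY:=\frac{d}{ds}\Big|_{s=0}\Ad_{\exp(-sX)}Y,
\end{equation}
which is $YX-XY$ for matrices. The maps $\Ad_g^*$ and $\ad_X^*$ are the
transposes of $\Ad_g$ and $\ad_X$. With the opposite convention $XY-YX$,
the minus sign in (\ref{ode}) below must be replaced by a plus sign, as in
\cite{CO}.

\subsection{Left Invariant Control Systems}
The hybrid system is \textit{left invariant} if
\[
f_{q_i}(g,u)=gX_i(u),\qquad X_i(u):=f_{q_i}(e,u),\quad i=0,1.
\]
In that case, if $g(\cdot)$ solves $\dot g=gX_i(u)$ then so does
$ag(\cdot)$ for each $a\in G$, and a constant control $v$ moves $g$ to
$g\exp(sX_i(v))$ in time $s$. The Hamiltonians do not depend on $g$ and are
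\[
H_{q_i}(\lambda,u):=\langle\lambda,TL_{g^{-1}}f_{q_i}(g,u)\rangle
=\langle\lambda,X_i(u)\rangle,\quad\lambda\in\cL^*.
\]

\section{The Hybrid Minimum Principle on Lie Groups}

\subsection{Switching Manifolds of Codimension One}
We first state the main theorem. Its proof follows two lemmas.

\begin{theorem}\label{tmain}
Let $(u^o,g^o,t_s)$ be optimal for the MHOCP of a left invariant hybrid
system satisfying \textbf{\textit{A1}} and \textbf{\textit{A3}}, with $\cS$
of codimension one. Let $N\neq0$ be normal to $\cS$ at $g^o(t_s)$, and put
$J_0=[t_0,t_s)$, $J_1=[t_s,t_f]$. Then, after a change of $u^o$ on a null
set which leaves $u^o(t_s^-)$ and $u^o(t_s)$ unaltered, there exist
$\mu\in\R$ and $\lambda^o:[t_0,t_f]\to\cL^*$, absolutely continuous on each
$J_i$, such that
\begin{equation}\label{min}
H_{q_i}(\lambda^o(t),u^o(t))\le H_{q_i}(\lambda^o(t),v)
\end{equation}
for all $v\in U$, $t\in J_i$ and $i=0,1$. At the switching time,
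\begin{gather}
\lambda^o(t_s^-)=\lambda^o(t_s)
+\mu\,\mathbf{I}(TL_{g^o(t_s)^{-1}}N,\cdot),\label{jump}\\
H_{q_0}(\lambda^o(t_s^-),u^o(t_s^-))
=H_{q_1}(\lambda^o(t_s),u^o(t_s)).\label{ham}
\end{gather}
Almost everywhere on $J_i$,
\begin{equation}\label{ode}
\dot g^o=TL_{g^o}\frac{\partial H_{q_i}}{\partial\lambda},\qquad
\dot\lambda^o=-\ad^*_{\partial H_{q_i}/\partial\lambda}\lambda^o.
\end{equation}
Finally, $\lambda^o(t_f)=T^*L_{g^o(t_f)}dh(g^o(t_f))$, and if
$dh(g^o(t_f))\neq0$ then $\lambda^o(t)\neq0$ for every $t$.
\end{theorem}

Relations (\ref{min})--(\ref{ode}) are the conclusions of
\cite[Theorem 3]{TC}. The compactness of $U$ and the controllability
hypothesis \textbf{\textit{A2}} assumed there are not needed. In \cite{TC}
the adjoint process is called nontrivial without mention of the condition
$dh(g^o(t_f))\neq0$. However, the process constructed there is also zero
when this condition fails, and Section~\ref{sex} shows that a nonzero one
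need not then exist. The condition always holds for a Mayer problem on
$G\times\R$ derived from a Bolza problem, since the terminal cost is then
$h(g)+z$, with $z$ the accumulated running cost.

\subsection{Control Needle Variation}\label{sproof}
A shift of time and a left translation of all the data by $g^o(t_s)^{-1}$
change neither the dynamics nor the assertions. We may therefore assume
\[
t_s=0,\qquad g^o(0)=e.
\]
Let $u^\pm$ be the values in Definition~\ref{dadm}(iii) for the optimal
triple, and put $X^-=X_0(u^-)$, $X^+=X_1(u^+)$. Then
\begin{equation}\label{side}
\log g^o(t)=tX^\pm+o(|t|)\quad\text{as }t\to0^\pm.
\end{equation}
On a small open neighbourhood $O$ of $e$, both $\cS$ and $\overline{\cS}$
coincide with the zero set of a smooth submersion $n$. Let $\nu$ be the
differential of $n$ at $e$, so that $\nu(X^\pm)\neq0$ by transversality.
Let $p\in\cL^*$ be the differential at $e$ of $b\mapsto h(bg^o(t_f))$.

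An interior point of $J_i$ is called \textit{regular} if $g^o$ is
differentiable and satisfies its state equation there. Almost every time is
regular.

\begin{lemma}\label{lneedle}
Let $t^1\in J_i$ be regular and let $v\in U$. If $u^o$ is replaced by $v$
on $[t^1-\epsilon,t^1]$, then the state at $t^1$ becomes
$a_\epsilon g^o(t^1)$, where
$\log a_\epsilon=\epsilon Z(t^1,v)+o(\epsilon)$ and
\[
Z(t^1,v):=\Ad_{g^o(t^1)}\big(X_i(v)-X_i(u^o(t^1))\big).
\]
\end{lemma}
\begin{IEEEproof}
We have
$a_\epsilon=g^o(t^1-\epsilon)\exp(\epsilon X_i(v))\,g^o(t^1)^{-1}$. This is
the conjugate by $g^o(t^1)$ of
\[
\big[g^o(t^1)^{-1}g^o(t^1-\epsilon)\big]\exp(\epsilon X_i(v)).
\]
The bracket has logarithm $-\epsilon X_i(u^o(t^1))+o(\epsilon)$, and
(\ref{add}) applies.
\end{IEEEproof}

We next carry a translated arc across $\cS$. Let
\begin{equation}\label{range}
\rho>0,\qquad A\in\cL,\quad|A|\le\rho,\qquad|\tau|\le\rho/2,
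\end{equation}
with $\rho$ small, and put $a=\exp A$. Follow $ag^o$ until time $-\rho$,
apply $u^-$ in the state $q_0$ until $\tau$, apply $u^+$ in the state $q_1$
until $\rho$, and then return to $u^o$. The resulting curve is
\[
\gamma(t)=\begin{cases}
a\,g^o(t),&t_0\le t\le-\rho,\\
\gamma(-\rho)\exp((t+\rho)X^-),&-\rho\le t\le\tau,\\
\gamma(\tau)\exp((t-\tau)X^+),&\tau\le t\le\rho,\\
b\,g^o(t),&\rho\le t\le t_f,
\end{cases}
\]
where $b=\gamma(\rho)g^o(\rho)^{-1}$.

\begin{lemma}\label{lwin}
As $\rho\to0$, uniformly in $A$ and $\tau$ satisfying (\ref{range}),
\begin{align}
n(\gamma(\tau))&=\nu(A+\tau X^-)+o(\rho),\label{en}\\
\Delta h&=\langle p,A+\tau(X^--X^+)\rangle+o(\rho),\label{eh}
\end{align}
where $\Delta h:=h(\gamma(t_f))-h(g^o(t_f))$. Moreover, for all
sufficiently small $\rho$, every such $\gamma$ with $n(\gamma(\tau))=0$
satisfies conditions (i)--(iii) of Definition~\ref{dadm}.
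\end{lemma}
\begin{IEEEproof}
By construction,
\begin{align*}
\gamma(\tau)&=a\,g^o(-\rho)\exp((\rho+\tau)X^-),\\
b&=\gamma(\tau)\exp((\rho-\tau)X^+)\,g^o(\rho)^{-1}.
\end{align*}
Adding logarithms by (\ref{add}) and (\ref{side}) gives
\begin{align*}
\log\gamma(\tau)&=A+\tau X^-+o(\rho),\\
\log b&=A+\tau(X^--X^+)+o(\rho).
\end{align*}
Since $\gamma(t_f)=bg^o(t_f)$, this proves (\ref{en}) and (\ref{eh}).

Condition (i) holds by construction. On $[-\rho,\tau]$ and on $[\tau,\rho]$
the derivative of $n\circ\gamma$ is $dn(\gamma X^\pm)=\nu(X^\pm)+o(1)$,
which gives (iii). For (ii), we claim that
\begin{equation}\label{cross}
n(\gamma(t))-n(\gamma(\tau))=(t-\tau)\big(\nu(X^\pm)+o(1)\big)
\end{equation}
as $(\rho,t)\to(0,0)$, where $\pm$ is the sign of $t-\tau$. For
$|t|\le\rho$, integrate the derivative just computed. For $|t|\ge\rho$, the
point $\gamma(t)$ is $ag^o(t)$ or $bg^o(t)$, so adding logarithms again
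gives
\[
\log\gamma(t)=A+\tau X^-+(t-\tau)X^\pm+o(|t|).
\]
Together with (\ref{en}) and $\rho\le|t|\le2|t-\tau|$, this proves
(\ref{cross}).

Fix $\eta>0$ so small that, for $\rho,|t|\le\eta$, we have $\gamma(t)\in O$
and the last factor in (\ref{cross}) is nonzero. If $n(\gamma(\tau))=0$,
then on $[-\eta,\eta]$ the curve $\gamma$ meets $\overline{\cS}$ only at
time $\tau$. The compact arc $g^o([t_0,-\eta])$ is disjoint from
$\overline{\cS}$, and so is $g^o([\eta,t_f])$ if $\cS$ is reversible. Since
$a,b\to e$, the same holds for their translates when $\rho$ is small.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{tmain}]
The nonzero covectors $\nu$ and $\mathbf{I}(N,\cdot)$ have the same kernel
$T_e\cS$, so we may scale $n$ to make them equal. Put $p_1=p$ and
$p_0=p+\mu\nu$, where $\mu=\langle p,X^+-X^-\rangle/\nu(X^-)$. This choice
of $\mu$ means that
\begin{equation}\label{key}
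\langle p_0,X^-\rangle=\langle p_1,X^+\rangle.
\end{equation}
Define
\begin{equation}\label{lam}
\lambda^o(t):=\Ad^*_{g^o(t)}p_i,\qquad t\in J_i.
\end{equation}
Then $\lambda^o(0^-)=p_0$ and $\lambda^o(0)=p_1$, so (\ref{jump}) and
(\ref{ham}) hold. At a regular time $t^1\in J_i$, inequality (\ref{min})
reads
\begin{equation}\label{goal}
\langle p_i,Z\rangle\ge0,\qquad Z=Z(t^1,v).
\end{equation}

\textit{Step 1}: Let $t^1>0$. The varied trajectory of Lemma~\ref{lneedle}
equals $g^o$ before $t^1-\epsilon$, equals $a_\epsilon g^o$ after $t^1$,
and tends to $g^o$ uniformly. It is therefore admissible for small
$\epsilon$, and (\ref{goal}) follows from
\[
0\le h(a_\epsilon g^o(t_f))-h(g^o(t_f))
=\epsilon\langle p,Z\rangle+o(\epsilon).
\]

\textit{Step 2}: Let $t^1<0$. Choose $K>|Z|$ with
$K|\nu(X^-)|>2|\nu(Z)|$, and apply Lemma~\ref{lwin} with $a=a_\epsilon$ and
$\rho=K\epsilon$. For small $\epsilon$, (\ref{en}) shows that the
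continuous function $\tau\mapsto n(\gamma(\tau))$ has opposite signs at
$\tau=\pm\rho/2$. Let $\tau$ be one of its zeros.

Follow the varied trajectory up to $t^1$, and $\gamma$ afterwards. The
first piece tends uniformly to $g^o|_{[t_0,t^1]}$ and so avoids
$\overline{\cS}$. By Lemma~\ref{lwin} the whole trajectory is admissible.
Optimality, (\ref{en}) and (\ref{eh}) now give
\begin{align*}
0&\le\Delta h+\mu\,n(\gamma(\tau))\\
&=\epsilon\langle p_0,Z\rangle
+\tau\big(\langle p_0,X^-\rangle-\langle p_1,X^+\rangle\big)+o(\epsilon).
\end{align*}
The coefficient of $\tau$ is zero by (\ref{key}), and (\ref{goal}) follows.

\textit{Step 3}: We extend (\ref{min}) to the remaining times and check
(\ref{ode}). At each nonregular $t\neq0$, redefine $u^o(t)$ as a cluster
point of $u^o(r)$ as $r\to t$ through regular times. Such a point exists in
$U$ because $u^o$ is bounded and $U$ is closed, and (\ref{min}) holds at
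$t$ by continuity. Near $t=0^+$ we have
$\frac{d}{dt}\log g^o=X_1(u^o)+o(1)$ a.e., so by (\ref{side}) the mean of
$X_1(u^o)$ over $[0,\delta]$ tends to $X^+$ as $\delta\to0$. Averaging
(\ref{min}) over $[0,\delta]$ thus gives (\ref{min}) at $t=0$.

Since $\partial H_{q_i}/\partial\lambda=X_i(u^o)$, the first equation in
(\ref{ode}) is the state equation. By (\ref{ad}) it implies
$\frac{d}{dt}\Ad_{g^o}=-\Ad_{g^o}\ad_{X_i(u^o)}$. Transposing and applying
to $p_i$ gives the second equation.

\textit{Step 4}: For $Y\in\cL$, the definition of $p$ gives
\[
\langle\lambda^o(t_f),Y\rangle=\langle p,\Ad_{g^o(t_f)}Y\rangle
=\frac{d}{ds}\Big|_{s=0}h(g^o(t_f)\exp sY),
\]
which is the terminal condition. If $dh(g^o(t_f))\neq0$, then $p_1\neq0$.
If $p_0$ were zero, we would have $p_1=-\mu\nu$ with $\mu\neq0$, and
(\ref{key}) would give $\nu(X^+)=0$, contrary to transversality. Hence
(\ref{lam}) vanishes nowhere.
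\end{IEEEproof}

\subsection{Switching Manifolds of Higher Codimension}\label{scodim}
A remark after \cite[Theorem 3]{TC} gives the jump condition when the
normal direction is not unique. For completeness we prove that version as
well. A single needle variation may now miss $\cS$, so we combine
Lemma~\ref{lwin} with the classical fixed point and separation argument
for packets of needles, see \cite{Pont} and the account in \cite{DO}.

\begin{theorem}\label{tcodim}
Assume the hypotheses of Theorem~\ref{tmain}, except that $\cS$ has any
codimension $k\ge1$. Then, after a change of $u^o$ as in that theorem,
there exist $\alpha\ge0$ and $\lambda^o$, absolutely continuous on each
$J_i$, which satisfy (\ref{min}), (\ref{ham}), (\ref{ode}) and
$\lambda^o(t_f)=\alpha\,T^*L_{g^o(t_f)}dh(g^o(t_f))$, and for which
$\lambda^o(t_s^-)-\lambda^o(t_s)$ annihilates
$TL_{g^o(t_s)^{-1}}T_{g^o(t_s)}\cS$. If $dh(g^o(t_f))\neq0$, then
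$\lambda^o$ is not identically zero.
\end{theorem}
\begin{IEEEproof}
We keep the notation of Section~\ref{sproof}. Now $n$ takes values in
$\R^k$ and $\nu:\cL\to\R^k$ is onto. The proofs of Lemmas~\ref{lneedle} and
\ref{lwin} are unchanged. Let $C$ be the convex cone generated by the
vectors $Z(t^1,v)$ with $t^1<0$ regular and $v\in U$. Let
$D\subset\R\times\R^k$ be the convex cone of all points
\[
\big(r+\langle p,Z+\sigma(X^--X^+)\rangle,\ \nu(Z+\sigma X^-)\big)
\]
with $r\ge0$, $Z\in C$ and $\sigma\in\R$.

Suppose that $D=\R\times\R^k$. Take a simplex $P\subset\R^k$ with $0$ in
its interior. Represent $(-1,y)$ in the form above at each vertex $y$ of
$P$, and interpolate affinely. This represents $(-1,y)$ for all $y\in P$ by
affine functions $r(y)\ge0$, $\sigma(y)$ and
$Z(y)=\sum_jc_j(y)Z(t^j,v_j)$, where the sum is finite and the $c_j$ are
affine and nonnegative on $P$.

Apply the needles $(t^j,v_j)$ with widths $\epsilon c_j(y)$, placing those
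with a common time side by side so that they end at that time. The
computation of Lemma~\ref{lneedle} applies to each such group, with a
product of exponentials in place of one, and the factors from successive
groups multiply. After the last needle the trajectory is thus
$a_{\epsilon,y}g^o$, where $a_{\epsilon,y}$ is continuous in $y$ and
$\log a_{\epsilon,y}=\epsilon Z(y)+o(\epsilon)$ uniformly on $P$.

Use Lemma~\ref{lwin} with $a=a_{\epsilon,y}$, $\tau=\epsilon\sigma(y)$ and
$\rho=K\epsilon$, where $K>\max_P(|Z|+2|\sigma|)$. Uniformly on $P$,
\[
F_\epsilon(y):=n(\gamma(\tau))/\epsilon=y+o(1),\qquad
\Delta h\le-\epsilon+o(\epsilon).
\]
For small $\epsilon$ the continuous map $y\mapsto y-F_\epsilon(y)$ sends
$P$ into itself, so it has a fixed point by Brouwer's theorem. At that
point $n(\gamma(\tau))=0$. As in Step 2 we obtain an admissible trajectory,
and it has $\Delta h<0$, which contradicts optimality.

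The convex cone $D$ is therefore not the whole space, so some nonzero
linear functional $(\alpha,\mu)\in\R\times\R^k$ is nonnegative on it. Put
$p_1=\alpha p$ and $p_0=\alpha p+\mu^T\nu$. Varying $r$, $\sigma$ and $Z$
separately gives, in turn, $\alpha\ge0$, (\ref{key}) and (\ref{goal}) for
$i=0$. Step 1 gives (\ref{goal}) for $i=1$. Define $\lambda^o$ by
(\ref{lam}). Step 3 and the computation of $\lambda^o(t_f)$ apply as
before, and $p_0-p_1$ annihilates $\ker\nu=T_e\cS$. Finally, let $p\neq0$.
If $\alpha>0$ then $p_1\neq0$, and if $\alpha=0$ then $p_0=\mu^T\nu\neq0$
because $\nu$ is onto.
\end{IEEEproof}

\section{Scalar Example}\label{sex}
This example shows that nontriviality can fail when $dh(g^o(t_f))=0$. Let
$G=(\R,+)$, $[t_0,t_f]=[-1,1]$, $g_0=-1$, $\cS=\{0\}$,
\[
f_{q_0}(g,u)=f_{q_1}(g,u)=u,\qquad h(g)=(g-1)^2.
\]
Take $U=[-2,2]$, or take $U=\R$, in which case any two states can be joined
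in any positive time. The control $u^o\equiv1$ gives $g^o(t)=t$, which
crosses $\cS$ transversally at $t_s=0$. Its cost is zero, so it is optimal.
Inequality (\ref{min}) with $v=0$ and $v=2$ forces $\lambda^o=0$ almost
everywhere, and hence everywhere by continuity on $J_0$ and $J_1$.

\end{document}
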